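# A gradient sampling SQP method without a penalty function or a filter for Lipschitz equality constrained optimization, and its convergence on bounded runs for subanalytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Yuan gave a line search sequential quadratic programming method, with neither a penalty function nor a filter, which stops at one of three kinds of approximate stationary points. Their theorem needs twice continuously differentiable functions and a bounded level set of the constraint violation. We give a method of the same kind for functions that are only locally Lipschitz. It uses randomly sampled derivatives and bounded, uniformly positive definite matrices. If the objective is bounded below on the nearly feasible set, then with probability one the method stops at an approximate Karush-Kuhn-Tucker (KKT) point or an approximate infeasible stationary point, both in the sense of Goldstein. No bounded level set and no constraint qualification is assumed. If the functions are also subanalytic and the tolerance is zero, then with probability one a bounded sequence of iterates has finite length and converges, again with no constraint qualification. The limit is an infeasible stationary point or satisfies a sequential KKT condition. A feasible limit is a KKT point in the sense of Clarke under a rank condition or, for continuously differentiable constraints, under a local error bound. The proof rests on a Łojasiewicz inequality for sampled gradients of the Lagrangian which is uniform in the multiplier.

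**Key words:** sequential quadratic programming, penalty function, filter, gradient sampling, Łojasiewicz inequality, convergence of iterates.

## 1. Introduction

We study the equality constrained program

$$\min\ f(x) \tag{1.1}$$

$$\text{s.t. } h_j(x)=0,\quad j\in\mathcal E=\{1,\dots,m\}, \tag{1.2}$$

in which $f$ and the $h_j$ are locally Lipschitz on $\Re^n$. An inequality $c(x)\le0$ can be entered as $\max\{c(x),0\}=0$. A sequential quadratic programming (SQP) method obtains its search direction from a quadratic program (QP) with linearized constraints, and traditionally judges the step by a penalty function.

Fletcher and Leyffer [10] replaced the penalty function by a filter. Gould and Toint [12] dispensed with both by keeping the constraint violation below a decreasing bound. Liu and Yuan [20] did so with a line search. Their main result [20, Theorem 3.8] asserts finite termination at an approximate KKT point, an approximate infeasible stationary point, or an approximately feasible point with nearly dependent constraint gradients. It assumes twice continuously differentiable functions, a bounded level set of the violation, and two line search constants below problem-dependent thresholds.

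Other results for smooth problems include the following. Solodov [22] avoided boundedness assumptions on the iterates of a penalty SQP method. Birgin et al. [3] bounded the cost of reaching an approximate KKT point or an approximate infeasible stationary point. Very recently, Gratton and Toint [13] analyzed a method with no merit function or filter under a full-rank assumption, and Li and Milz [19] bounded the cost of reaching approximate Fritz John points.

For nonsmooth problems, Curtis and Overton [8] combined SQP with gradient sampling [6, 16]. They use a penalty function and assume continuous differentiability on an open dense set. Grimmer and Jia [14] treated Lipschitz inequality constraints from a feasible start.

These results concern stopping tests or cluster points. Convergence of the whole sequence of SQP iterates was proved by Bolte and Pauwels [5], for smooth definable data under a condition of Mangasarian-Fromovitz type. For unconstrained Lipschitz functions definable in a polynomially bounded structure, Lai and Song [18] proved that bounded subgradient sequences with step-sizes of order $1/k$ converge.

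We strengthen the theorem of Liu and Yuan in two ways. Both results hold with probability one, for bounded and uniformly positive definite QP matrices and an objective that is bounded below on the nearly feasible set.

Firstly, our method terminates for all locally Lipschitz data (Theorem 3.3). No global Lipschitz constant, bounded level set, constraint qualification or problem-dependent parameter is needed. Derivatives in the stopping tests are replaced by convex combinations of nearby derivatives. For tolerance $\epsilon$, any output with violation at most $\epsilon/2$ is an approximate KKT point in this sense.

Secondly, if the data are also subanalytic and the tolerance is zero, a bounded sequence of iterates has finite length and converges (Theorem 3.8). This covers analytic functions and locally Lipschitz semialgebraic functions. Compared with [5], both differentiability and the constraint qualification are removed. We know of no earlier finite length theorem for a gradient sampling method on this class, even without constraints.

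Several ingredients are borrowed. The bound on the violation and the two types of iteration come from [12, 20]. Sampling follows [6, 11], and the way of avoiding compact level sets follows Kiwiel [16]. Tilting a descent direction into the feasible region is due to Panier and Tits [21], among others. Proving a Łojasiewicz inequality along definable curves, and deducing finite length from it, are techniques of [1, 4, 17]. Our contribution is inequality (3.3), which allows sampled gradients, infeasible points and unbounded multipliers simultaneously, and a rule for reducing the violation bound that makes it applicable.

The results concern a new algorithm, not the unchanged algorithm of [20]. Our matrices are positive definite on the whole space, not just on a null space. We prove neither superlinear convergence nor a bound on the number of samples.

Section 2 describes the algorithm and Section 3 proves the two main theorems. Section 4 examines the limit and the rate of convergence. Section 5 compares the method with that of [20] on an example.

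Norms are Euclidean or spectral. We write $h=(h_1,\dots,h_m)^T$, $v(x)=\|h(x)\|$, $f^k=f(x^k)$, $h^k=h(x^k)$, $v^k=v(x^k)$ and $s^k=x^{k+1}-x^k$. Let $D$ be the set on which $f$ and $h$ are both differentiable. Its complement has measure zero. For $y\in D$ put $A(y)=[\nabla h_1(y)\ \dots\ \nabla h_m(y)]$. Following Goldstein [11], let

$$\mathcal G_\delta(x)=\operatorname{conv}\{\nabla f(y):y\in D,\ \|y-x\|\le\delta\},\qquad \mathcal A_\delta(x)=\operatorname{conv}\{A(y):y\in D,\ \|y-x\|\le\delta\}.$$

We denote Clarke's subdifferential and transposed generalized Jacobian by $\partial f$ and $\partial h$. They are convex-valued and upper semicontinuous [7]. Hence, if $x^k\to x^*$ and $\delta_k\to0$, cluster points of elements of $\mathcal G_{\delta_k}(x^k)$ and $\mathcal A_{\delta_k}(x^k)$ lie in $\partial f(x^*)$ and $\partial h(x^*)$, respectively. The letters $c$ and $C$ denote positive constants that may change from line to line.

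## 2. The algorithm

**2.1. The QP subproblem with sampled linearized constraints.** At iteration $k$ we have a point $x^k$, a *level* $\nu_k\in(0,1]$, the radius $\delta_k=\nu_k^2$, and a finite nonempty set $Y_k\subset D$ within distance $\delta_k$ of $x^k$. Put $e^k=h^k/v^k$, with $e^k=0$ if $v^k=0$, and

$$t_k=\max\{v^k,\nu_k\},\qquad \Gamma_k=1+\max_{y\in Y_k}\max\{\|\nabla f(y)\|,\|A(y)\|\}.$$

Let $p^k$ be the element of least norm in $\operatorname{conv}\{A(y)e^k:y\in Y_k\}$, and let $\omega_k=\|p^k\|$. Then

$$(A(y)e^k)^Tp^k\ge\omega_k^2\quad(y\in Y_k). \tag{2.1}$$

The linearizations of $h$ at different samples may be inconsistent. We keep only their components along $h^k$, and relax these. With a symmetric matrix $B_k$ satisfying $\gamma I\preceq B_k\preceq\beta I$ for fixed $0<\gamma\le\beta$, the subproblem is

$$\min_{u,z}\ z+\tfrac12u^TB_ku \tag{2.2}$$

$$\text{s.t. }\nabla f(y)^Tu\le z,\qquad (e^k)^T(h^k+A(y)^Tu)\le t_k\qquad(y\in Y_k). \tag{2.3}$$

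It is feasible at $(0,0)$ and strongly convex once $z$ is eliminated. Denote its solution by $(u^k,-\pi_k)$.

**Lemma 2.1** *There are $g^k\in\mathcal G_{\delta_k}(x^k)$, $A_k\in\mathcal A_{\delta_k}(x^k)$ and $\rho_k\ge0$ such that, with $\lambda^k=\rho_ke^k$,*

$$g^k+B_ku^k+A_k\lambda^k=0,\qquad \pi_k=(u^k)^TB_ku^k+\rho_k(t_k-v^k). \tag{2.4}$$

*Moreover,*

$$\gamma\|u^k\|^2\le\pi_k\le\Gamma_k\|u^k\|,\qquad \|g^k+A_k\lambda^k\|^2\le\beta\pi_k,\qquad \rho_k\omega_k\le(1+\beta/\gamma)\Gamma_k. \tag{2.5}$$

*Proof.* The constraints (2.3) are affine, so they have multipliers $\mu_y\ge0$ and $\rho_y\ge0$, with $\sum\mu_y=1$. Put $g^k=\sum\mu_y\nabla f(y)$, $\rho_k=\sum\rho_y$ and $A_k=\sum(\rho_y/\rho_k)A(y)$. If $\rho_k=0$, take any sampled $A(y)$ for $A_k$.

Stationarity gives the first equation in (2.4). Complementarity gives $(g^k)^Tu^k=-\pi_k$ and $(A_k\lambda^k)^Tu^k=\rho_k(t_k-v^k)$, and the second equation follows. The first two bounds in (2.5) follow from these identities, $\|g^k\|\le\Gamma_k$ and $\|B_ku\|^2\le\beta u^TB_ku$. Finally, $\|u^k\|\le\Gamma_k/\gamma$ and $\rho_k\omega_k\le\|A_k\lambda^k\|\le\|g^k\|+\beta\|u^k\|$. □

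**2.2. The method.** Let $\epsilon\ge0$ be the tolerance. The level is reduced when one of two tests is met:

$$v^k>\nu_k/2\quad\text{and}\quad\omega_k\le\nu_k; \tag{T1}$$

$$v^k\le\nu_k\quad\text{and}\quad\pi_k\le\begin{cases}\nu_k^2+\rho_k\nu_k/4,&\nu_k>\epsilon,\\ \nu_k^2,&\nu_k=\epsilon.\end{cases} \tag{T2}$$

If neither is met, we search along

$$d^k=\begin{cases}-p^k+\min\{1,\omega_k/\|u^k\|\}\,u^k,&v^k>\nu_k,\\ u^k-\pi_kp^k/(2\Gamma_k\omega_k),&\nu_k/2<v^k\le\nu_k,\\ u^k,&v^k\le\nu_k/2,\end{cases} \tag{2.6}$$

where the first line means $-p^k$ if $u^k=0$. The backtracking is limited by

$$\bar\alpha_k=\frac{\nu_k^4}{4\Gamma_k^3(1+\|d^k\|)^2}. \tag{2.7}$$

**Algorithm 2.2**

**Given** $x^0\in\Re^n$, $\sigma\in(0,1/2)$, $\nu_0\in(0,1]$ and $\epsilon\in[0,\nu_0]$. Set $Y=\emptyset$.

**For** $k=0,1,\dots$

**Draw** $\xi^k$ uniformly from the unit ball, independently of the past. Add $x^k+\delta_k\xi^k$ to $Y$ and put $Y_k=Y$.

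**Solve** (2.2)–(2.3) and compute $p^k$.

**If** (T1) or (T2) holds, stop when $\nu_k=\epsilon$. When $\nu_k>\epsilon$, set $x^{k+1}=x^k$, $\nu_{k+1}=\max\{\nu_k/2,\epsilon\}$ and $Y=\emptyset$.

**Else** set $\nu_{k+1}=\nu_k$ and look for the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ with $\alpha_k>\bar\alpha_k/2$ such that

$$v(x^k+\alpha_kd^k)\le v^k-\sigma\alpha_k\omega_k^2\qquad\text{if }v^k>\nu_k, \tag{2.8}$$

$$f(x^k+\alpha_kd^k)\le f^k-\sigma\alpha_k\pi_k\ \text{ and }\ v(x^k+\alpha_kd^k)\le\nu_k\qquad\text{if }v^k\le\nu_k. \tag{2.9}$$

If there is one, set $x^{k+1}=x^k+\alpha_kd^k$ and $Y=\emptyset$. Otherwise set $x^{k+1}=x^k$ and keep $Y$.

**end (for)**

The choices of $B_k$ and of the QP multipliers are measurable functions of the history. With probability one, all samples lie in $D$.

An iteration is *h-type* if a step is accepted by (2.8), *f-type* if a step is accepted by (2.9), *null* if the search fails, and an *update* if the level is reduced. The iterations with a common level form a *stage*.

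Within a stage, all h-type iterations precede all f-type iterations, because (2.9) preserves $v\le\nu_k$. The sequence $\{t_k\}$ is nonincreasing, so all iterates lie in

$$\mathcal C=\{x:v(x)\le\max\{v^0,\nu_0\}\}.$$

**2.3. Well-definedness.**

**Lemma 2.3** *Suppose that neither (T1) nor (T2) holds at iteration $k$, and let $y\in Y_k$.*

*(a) If $v^k>\nu_k$, then $\omega_k>\nu_k$, $\|d^k\|\le2\omega_k$ and $(A(y)e^k)^Td^k\le-\omega_k^2$. If the iteration is h-type, then*

$$v^k-v^{k+1}\ge(\sigma/2)\,\omega_k\|s^k\|. \tag{2.10}$$

*(b) If $v^k\le\nu_k$, then $\pi_k>\nu_k^2$, $\|d^k\|\le\frac32\|u^k\|$ and $\nabla f(y)^Td^k\le-\pi_k/2$. If also $v^k>\nu_k/2$, then*

$$(A(y)e^k)^Td^k\le\nu_k-v^k-\nu_k^3/(2\Gamma_k).$$

*If the iteration is f-type, then*

$$f^k-f^{k+1}\ge\tfrac23\sigma\sqrt{\gamma\pi_k}\,\|s^k\|\ge\tfrac49\sigma\gamma\|s^k\|^2. \tag{2.11}$$

*In both cases $\|d^k\|\le2\max\{1,1/\gamma\}\Gamma_k$.*

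*Proof.* (a) Failure of (T1) gives $\omega_k>\nu_k$. Since $t_k=v^k$, (2.3) gives $(A(y)e^k)^Tu^k\le0$. The claims follow from (2.1), (2.6) and (2.8).

(b) Failure of (T2) gives $\pi_k>\nu_k^2$. The correction to $u^k$ in (2.6), when present, has norm $\pi_k/(2\Gamma_k)\le\|u^k\|/2$. It changes $\nabla f(y)^Tu^k\le-\pi_k$ by at most $\pi_k/2$. If $v^k>\nu_k/2$, then $\omega_k>\nu_k$, and (2.1) and (2.3) give

$$(A(y)e^k)^Td^k\le\nu_k-v^k-\pi_k\omega_k/(2\Gamma_k)\le\nu_k-v^k-\nu_k^3/(2\Gamma_k).$$

Finally, $\|s^k\|\le\frac32\alpha_k\sqrt{\pi_k/\gamma}$ and $\alpha_k\le1$, so (2.9) implies (2.11).

The last bound follows from $\omega_k\le\Gamma_k$ and $\|u^k\|\le\Gamma_k/\gamma$. □

**Lemma 2.4** *With probability one, there is no infinite sequence of consecutive null iterations.*

*Proof.* It suffices to fix $k_0$ and show that the event "all iterations $k\ge k_0$ are null" has probability zero. Condition on the history before $\xi^{k_0}$ is drawn, and write $x,v,e,\nu,\delta$ for the values at iteration $k_0$. The points $x+\delta\xi^k$, $k\ge k_0$, are independent and uniform on the ball $E$ with center $x$ and radius $\delta$.

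Let $S$ be the support of the distribution of $(\nabla f(y),A(y))$ for $y$ uniform on $E$. This set is compact and contains $(\nabla f(y),A(y))$ for almost every $y\in E$. With probability one, the values at the points $x+\delta\xi^k$ are dense in $S$.

Suppose that this is so and that all iterations $k\ge k_0$ are null. Then there are $\eta_k\to0$ such that each element of $S$ is within $\eta_k$, in both components, of the value at some point of $Y_k$.

If $\varphi$ is Lipschitz, $\|s\|<\delta$ and $\nabla\varphi(y)^Ts\le a$ for almost every $y\in E$, then $\varphi(x+s)-\varphi(x)\le a$. To see this, integrate along almost every segment parallel to $s$ and use continuity. Apply this to $f$ and to linear combinations of the $h_j$. With $\Delta h=h(x+s)-h(x)$ and $\eta_k\le1$, we obtain

$$f(x+s)-f(x)\le\max_{y\in Y_k}\nabla f(y)^Ts+\eta_k\|s\|, \tag{2.12}$$

$$e^T\Delta h\le\max_{y\in Y_k}(A(y)e)^Ts+\eta_k\|s\|,\qquad \|\Delta h\|\le\Gamma_k\|s\|. \tag{2.13}$$

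Take the trial value $\alpha\in(\bar\alpha_k/2,\bar\alpha_k]$ and $s=\alpha d^k$. By (2.7),

$$\Gamma_k\|s\|\le\nu^4/16,\qquad \Gamma_k^2\|s\|^2/\nu\le\alpha\nu^3/(4\Gamma_k).$$

In particular, $\|s\|<\delta$. If $v>\nu/2$, then $v(x+s)\le v+e^T\Delta h+\|\Delta h\|^2/(2v)$, and therefore

$$v(x+s)\le v+\alpha\Big(\max_{y\in Y_k}(A(y)e)^Td^k+\eta_k\|d^k\|+\frac{\nu^3}{4\Gamma_k}\Big). \tag{2.14}$$

The sequences $\{\Gamma_k\}$ and $\{d^k\}$ are bounded, so $\eta_k\|d^k\|\to0$. We now apply Lemma 2.3 with $k$ large.

If $v>\nu$, then (2.14) gives $v(x+s)\le v-\alpha(\frac34\omega_k^2-\eta_k\|d^k\|)$. Since $\omega_k>\nu$, (2.8) holds.

If $v\le\nu$, then (2.12) gives $f(x+s)-f(x)\le-\alpha(\pi_k/2-\eta_k\|d^k\|)$. This is at most $-\sigma\alpha\pi_k$, because $\pi_k>\nu^2$ and $\sigma<1/2$. When $v\le\nu/2$, (2.13) gives $v(x+s)\le\nu/2+\nu^4/16\le\nu$. When $v>\nu/2$, (2.14) gives

$$v(x+s)\le v+\alpha(\nu-v)-\alpha\big(\nu^3/(4\Gamma_k)-\eta_k\|d^k\|\big)\le\nu.$$

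Thus (2.9) holds. In each case the search succeeds, which is a contradiction. □

If $f$ and $h$ are continuously differentiable, this proof works for any fixed sequence $\{\xi^k\}$ that is dense in the unit ball. All results below then hold deterministically.

## 3. Global convergence

**Assumption 3.1**

*(A) $f$ and $h$ are locally Lipschitz on $\Re^n$;*

*(B) $f$ is bounded below on $\{x:v(x)\le\nu_0\}$;*

*(C) $\gamma I\preceq B_k\preceq\beta I$ for all $k$.*

The set in (B) may be unbounded or empty.

**Lemma 3.2** *Under Assumption 3.1, with probability one every stage is finite.*

*Proof.* Suppose that a stage with level $\nu$ is infinite. By Lemma 2.4, it contains infinitely many accepted steps. Either all of them are h-type, or all but finitely many are f-type.

In the first case, sum (2.10) and use $\omega_k>\nu$ and $v\ge0$. In the second case, sum (2.11) and use $\pi_k>\nu^2$ and (B). In both cases $\sum\|s^k\|<\infty$, so the iterates are bounded.

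It follows that $\Gamma_k$ and $d^k$ are bounded, and that $\bar\alpha_k\ge c>0$. Each accepted step then reduces $v$ in the first case, or eventually $f$ in the second, by at least $\sigma c\nu^2/2$. This is impossible. □

**Theorem 3.3** *Suppose that Assumption 3.1 holds and $\epsilon>0$. With probability one, Algorithm 2.2 stops after finitely many iterations at a point $x$ with one of the following properties:*

*(i) $v(x)\le\epsilon$ and $\|g+A\lambda\|\le\sqrt\beta\,\epsilon$ for some $g\in\mathcal G_{\epsilon^2}(x)$, $A\in\mathcal A_{\epsilon^2}(x)$ and $\lambda\in\Re^m$;*

*(ii) $v(x)>\epsilon/2$ and $\|Ah(x)\|\le\epsilon\,v(x)$ for some $A\in\mathcal A_{\epsilon^2}(x)$.*

*Proof.* There are finitely many levels, and each stage is finite by Lemma 3.2. The algorithm therefore stops, with $\nu_k=\epsilon$. Test (T1) gives (ii), since $p^k=Ae^k$ for some $A\in\mathcal A_{\delta_k}(x^k)$. Test (T2) gives $\pi_k\le\epsilon^2$, and (i) follows from (2.5). □

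In the smooth, bounded setting of [20], the conclusion can be expressed through derivatives at the output point.

**Corollary 3.4** *Suppose also that $f$ and $h$ have locally Lipschitz derivatives and that $\mathcal C$ is bounded. There is $C$, independent of $\epsilon$, such that the output satisfies one of the following:*

*(i) $v(x)\le\epsilon$ and $\|\nabla f(x)+A(x)\lambda\|\le C\epsilon$ for some $\lambda$;*

*(ii) $v(x)>\epsilon/2$ and $\|A(x)h(x)\|\le C\epsilon\,v(x)$.*

*Proof.* Elements of $\mathcal G_{\epsilon^2}(x)$ and $\mathcal A_{\epsilon^2}(x)$ are within $C\epsilon^2$ of $\nabla f(x)$ and $A(x)$. This settles termination by (T1). Otherwise (T2) holds, and it suffices to show $\rho_k\le C/\epsilon$. If $v^k\le\epsilon/2$, then (2.4) gives $\rho_k\le2\epsilon$. If not, then $\omega_k>\epsilon$ and (2.5) applies. □

From now on $\epsilon=0$, and the graphs of $f$ and $h$ are subanalytic. Their restrictions to closed balls are then globally subanalytic. We call globally subanalytic sets and maps *definable*, and use three standard facts [9].

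**(F1)** Sets given by first-order formulas over definable sets are definable. A definable subset of $\Re$ is a finite union of points and intervals.

**(F2)** A definable family of nonempty sets has a definable selection.

**(F3)** A bounded definable curve $z:(0,\bar t)\to\Re^N$ has a convergent Puiseux expansion at $0$.

By (F3), such a curve is continuously differentiable for small $t$. Termwise differentiation shows that, for some $C$ and $b>0$ depending on the curve,

$$\|tz'(t)\|\le C\|z(t)\|\quad\text{and}\quad\|tz'(t)\|\le Ct^b\qquad\text{for small }t>0. \tag{3.1}$$

Fix a closed ball $K$. By (F1) and Carathéodory's theorem, $\mathcal G_\delta(x)$ and $\mathcal A_\delta(x)$ form definable families for $x\in K$ and $0<\delta\le1$. The next lemma shows that their elements obey the chain rule up to an error of order $\delta$.

**Lemma 3.5** *Let $x(t)\in K$, $\delta(t)\in(0,1]$, $g(t)\in\mathcal G_{\delta(t)}(x(t))$ and $M(t)\in\mathcal A_{\delta(t)}(x(t))$ be definable. Then, as $t\downarrow0$,*

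$$t(f\circ x)'=g^T(tx')+O(\delta),\qquad t(h\circ x)'=M^T(tx')+O(\delta). \tag{3.2}$$

*Proof.* We prove the second relation; the first is proved in the same way. By Carathéodory's theorem and (F2),

$$M(t)=\sum_{i=1}^{nm+1}\mu_i(t)A(y_i(t)),$$

with convex weights $\mu_i$ and definable curves $y_i(t)\in D$ satisfying $\|y_i-x\|\le\delta$.

The definable curves $y_i-x$ and $h\circ y_i-h\circ x$ are $O(\delta)$, since $h$ is locally Lipschitz. By (3.1), so are $t(y_i-x)'$ and $t(h\circ y_i-h\circ x)'$. As $h$ is differentiable at $y_i(t)$, we have $(h\circ y_i)'=A(y_i)^Ty_i'$, and $A(y_i)$ is bounded. Thus

$$t(h\circ x)'=A(y_i)^T(tx')+O(\delta).$$

Multiply by $\mu_i$ and sum. □

**Lemma 3.6** *Let $f$ and $h$ be locally Lipschitz and subanalytic, and let $\bar f\in\Re$ and $\bar v\ge0$. There are $c>0$, $\bar t\in(0,1]$ and $\theta\in[1/2,1)$ such that the following hold for all $x\in K$, $\delta\in(0,1]$, $g\in\mathcal G_\delta(x)$, $A\in\mathcal A_\delta(x)$ and $\lambda\in\Re^m$.*

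*If $|f(x)-\bar f|\le\bar t$, then*

$$\|g+A\lambda\|^2+\delta+\|\lambda\|(v(x)+\delta)\ \ge\ c\,|f(x)-\bar f|^{2\theta}. \tag{3.3}$$

*If $v(x)>0$ and $|v(x)-\bar v|\le\bar t$, then*

$$\|Ah(x)\|^2/v(x)^2+\delta\ \ge\ c\,|v(x)-\bar v|^{2\theta}. \tag{3.4}$$

*Proof.* Let $R$ be the left side of (3.3). By (F1), the values of $|f-\bar f|$ on $K$ either miss or contain some interval $(0,\bar t]$. In the first case there is nothing to prove.

In the second case, let $\psi(t)$ be the infimum of $R$ over all admissible $(x,\delta,g,A,\lambda)$ with $|f(x)-\bar f|=t$. By (F2), there is a definable choice of these variables with $R(t)\le\psi(t)+t^2$. For small $t$, the sign of $f(x(t))-\bar f$ is constant, so $|(f\circ x)'|=1$. Lemma 3.5 gives

$$\begin{aligned}t&\le|g^T(tx')|+C\delta\\&\le\|g+A\lambda\|\,\|tx'\|+\|\lambda\|\,\|A^T(tx')\|+C\delta\\&\le\|g+A\lambda\|\,\|tx'\|+\|\lambda\|\big(\|t(h\circ x)'\|+C\delta\big)+C\delta.\end{aligned}$$

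By (3.1), $\|tx'\|\le Ct^b$ and $\|t(h\circ x)'\|\le Cv(x(t))$. Hence $t\le C(t^b\sqrt R+R)$. No bound on $\lambda(t)$ has been used.

It follows that $R(t)\ge c\min\{t^{2-2b},t\}\ge ct^{2\theta}$, where $\theta=\max\{1/2,1-b\}$. Since $2\theta<2$,

$$\psi(t)\ge ct^{2\theta}-t^2\ge(c/2)t^{2\theta}$$

for small $t$. This proves (3.3).

For (3.4), let $R$ be its left side and select a curve with $|v(x(t))-\bar v|=t$ in the same way. With $e=h(x)/v(x)$, we have $(v\circ x)'=e^T(h\circ x)'$. Lemma 3.5 gives

$$t\le\|Ae\|\,\|tx'\|+C\delta\le C(t^b\sqrt R+R),$$

and the argument ends as before. Both inequalities remain valid when $\theta$ is increased, so a common exponent can be used. □

Consider now a bounded run in which every stage is finite, and let $K$ contain the iterates. Then $\nu_k\to0$ and $\Gamma_k$ is bounded. Put $\bar v=\lim t_k$.

If $\bar v>0$, then $v^k=t_k>\nu_k$ for large $k$. If $\bar v=0$, then $v^k\to0$. In both cases $v^k\to\bar v$, and $v^k\ge\bar v$ for large $k$. Applying (3.4) to the matrix that defines $p^k$ yields

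$$\omega_k^2+\nu_k^2\ge c\,(v^k-\bar v)^{2\theta}\qquad\text{for large }k\text{ with }v^k>0. \tag{3.5}$$

**Lemma 3.7** *On such a run, every h-type iteration with $k$ large satisfies*

$$\|s^k\|\le C\big[(v^k-\bar v)^{1-\theta}-(v^{k+1}-\bar v)^{1-\theta}\big]. \tag{3.6}$$

*If $\bar v=0$, then (T1) holds only finitely often, and updates with $k$ large satisfy*

$$\rho_k\nu_k+\pi_k\le C\nu_k^{1-\theta}. \tag{3.7}$$

*Proof.* At an h-type iteration $\omega_k>\nu_k$, so (3.5) gives $\omega_k\ge c(v^k-\bar v)^\theta$. Then (3.6) follows from (2.10) and the concavity of $t^{1-\theta}$.

Let $\bar v=0$. Test (T1) and (3.5) imply $2\nu_k^2\ge c(\nu_k/2)^{2\theta}$, which fails for small $\nu_k$. Thus late updates satisfy (T2) and not (T1).

If $v^k\le\nu_k/2$ at such an update, then (2.4) gives

$$\rho_k\nu_k/2\le\pi_k\le\nu_k^2+\rho_k\nu_k/4,$$

so $\rho_k\le4\nu_k$. If $v^k>\nu_k/2$, then $\omega_k>\nu_k$, and (3.5) gives $\omega_k\ge c\nu_k^\theta$. By (2.5), $\rho_k\le C\nu_k^{-\theta}$. In both cases (3.7) follows from (T2). □

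We can now prove that the iterates converge. Their boundedness, which the theorem requires, is automatic when $\mathcal C$ is bounded.

**Theorem 3.8** *Suppose that Assumption 3.1 holds, that $f$ and $h$ are subanalytic, and that $\epsilon=0$. With probability one, if $\{x^k\}$ is bounded, then $\nu_k\to0$ and there are $C,q>0$, which may depend on the run, such that*

$$\sum_{i\ge k}\|x^{i+1}-x^i\|\le C\nu_k^q\qquad\text{for all }k. \tag{3.8}$$

*In particular, the whole sequence converges to a point $x^*$. One of the following holds:*

*(i) $h(x^*)\ne0$, and $A_*h(x^*)=0$ for some $A_*\in\partial h(x^*)$;*

*(ii) $h(x^*)=0$, and along the updates the quantities $g^k\in\mathcal G_{\delta_k}(x^k)$, $A_k\in\mathcal A_{\delta_k}(x^k)$ and $\lambda^k$ satisfy*

$$\|g^k+A_k\lambda^k\|\to0,\qquad(1+\|\lambda^k\|)(v^k+\delta_k)\to0. \tag{3.9}$$

*Proof.* By Lemma 3.2, we may assume that every stage is finite. It suffices to prove (3.8) for large $k$.

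**Case (i): $\bar v>0$.** For large $k$ there are no f-type iterations, and all updates are caused by (T1). Summing (3.6) gives

$$\sum_{i\ge k}\|s^i\|\le C(v^k-\bar v)^{1-\theta}.$$

At an update, (T1) and (3.5) give $v^k-\bar v\le C\nu_k^{1/\theta}$. Since $v^k$ is nonincreasing and the level is halved, this bound persists through the next stage with a larger constant. Hence (3.8) holds with $q=(1-\theta)/\theta$.

Along the updates, $p^k=\tilde A_ke^k\to0$ with $\tilde A_k\in\mathcal A_{\delta_k}(x^k)$. Any cluster point $A_*$ of $\{\tilde A_k\}$ satisfies (i).

**Case (ii): $\bar v=0$.** By Lemma 3.7, late stages end by (T2). A late stage with level $\nu$ therefore starts with $v\le2\nu$. Its h-type iterations come first, so by (3.6) their total length is at most $C\nu^{1-\theta}$. The total change they cause in $f$ has the same order.

The levels decrease geometrically, and no other iteration increases $f$. Thus the increases of the bounded sequence $\{f^k\}$ are summable, and $f^k$ converges to some $\bar f$. Apply (3.3) with this $\bar f$, increasing $\theta$ if necessary, and write $r_k=f^k-\bar f$. For large $k$ with $v^k\le\nu_k$, (2.5) gives

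$$c|r_k|^{2\theta}\le\|g^k+A_k\lambda^k\|^2+\delta_k+\|\lambda^k\|(v^k+\delta_k)\le\beta\pi_k+\nu_k^2+2\rho_k\nu_k. \tag{3.10}$$

At an update, the right side is at most $C\nu_k^{1-\theta}$ by (3.7). This proves (3.9), and also

$$|r_k|\le C\nu_k^a,\qquad a=\frac{1-\theta}{2\theta}\le1-\theta. \tag{3.11}$$

At an f-type iteration, (T2) fails, so $\pi_k>\nu_k^2+\rho_k\nu_k/4$. The right side of (3.10) is then at most $(\beta+8)\pi_k$, and hence $\sqrt{\pi_k}\ge c|r_k|^\theta$.

Put $\Delta_k=r_k-r_{k+1}$, which lies in $(0,1]$ for large $k$. We use the two inequalities in (2.11). If $\Delta_k\le|r_k|$, then $\|s^k\|\le C\Delta_k/|r_k|^\theta$. If $\Delta_k>|r_k|$, then $\|s^k\|\le C\Delta_k^{1/2}\le C\Delta_k^{1-\theta}$. In both cases,

$$\|s^k\|\le\frac{C\Delta_k}{(|r_k|+\Delta_k)^\theta}\le C\int_{r_{k+1}}^{r_k}|t|^{-\theta}\,dt. \tag{3.12}$$

Consider the f-type iterations of a late stage with level $\nu$. Before the first of them, $|r_k|\le C\nu^a$, by (3.11) at the previous update and the bound on the h-type iterations. After the last of them, $|r_k|\le C\nu^a$ by (3.11). In between, $r_k$ is nonincreasing. By (3.12), their total length is at most

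$$C\int_{-C\nu^a}^{C\nu^a}|t|^{-\theta}\,dt\le C\nu^{a(1-\theta)}.$$

The whole stage thus has length at most $C\nu^q$, with $q=a(1-\theta)$. Summing over the stages gives (3.8). Finally, $h(x^*)=0$ because $v^k\to0$. □

The product $\|\lambda^k\|v^k$ in (3.9) is a complementarity measure in the spirit of Andreani, Martínez and Svaiter [2]. It makes the condition restrictive even for degenerate constraints. Indeed, apply (3.3) on a slightly larger ball. For each $\bar f$, no point of $K$ that is the limit of a sequence satisfying (3.9) has $0<|f-\bar f|<\bar t$. By compactness of $f(K)$, such points carry only finitely many objective values.

## 4. Local analysis

In this section the hypotheses of Theorem 3.8 hold, and we consider a bounded run for which its conclusions hold.

We first give conditions under which a feasible limit is a KKT point. For the augmented Lagrangian method, boundedness of the multipliers under an error bound is known; see Kanzow and Krüger [15] and their references.

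**Theorem 4.1** *Suppose that $h(x^*)=0$ and that one of the following holds:*

*(a) every matrix in $\partial h(x^*)$ has rank $m$;*

*(b) near $x^*$, $h$ is continuously differentiable and $\operatorname{dist}(x,h^{-1}(0))\le\kappa v(x)$ for some $\kappa>0$.*

*Then $\{\lambda^k\}$ is bounded, and $g^*+A_*\lambda^*=0$ for some $g^*\in\partial f(x^*)$, $A_*\in\partial h(x^*)$ and $\lambda^*\in\Re^m$.*

*Proof.* We claim that $\omega_k\ge c>0$ for large $k$ with $v^k>0$. Under (a), failure of this claim would give $A_*e=0$ for some $A_*\in\partial h(x^*)$ and some unit vector $e$, which is impossible.

Under (b), let $\hat x^k$ be a feasible point nearest to $x^k$. Then $\|\hat x^k-x^k\|\le\kappa v^k$ and

$$0=h^k+A(x^k)^T(\hat x^k-x^k)+o(v^k).$$

Taking the inner product with $e^k$ gives $\|A(x^k)e^k\|\ge1/(2\kappa)$ for large $k$. Since $A(y)-A(x^k)\to0$ uniformly over $y\in Y_k$, the claim follows.

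By (2.5), $\{\lambda^k\}$ is bounded; recall that $\lambda^k=0$ when $v^k=0$. Passing to the limit in (3.9) along a subsequence completes the proof. □

The rate of convergence, counted in accepted steps, needs neither condition.

**Theorem 4.2** *Let $N_k$ be the number of f-type and h-type iterations before iteration $k$. Then $\|x^k-x^*\|\le C(1+N_k)^{-q/6}$, with $q$ as in (3.8).*

*Proof.* On a bounded run, $\bar\alpha_k\ge c\nu_k^4$. By (2.8) and (2.9), an accepted step at level $\nu$ reduces $v$ or $f$ by at least $c\nu^6$. Both functions are bounded on $K$, and the h-type steps of a stage precede its f-type steps. A stage therefore contains at most $C\nu^{-6}$ accepted steps. Summing over the stages gives $1+N_k\le C\nu_k^{-6}$, and the result follows from (3.8). □

## 5. An example

We report no numerical experiments. The following example can be worked by hand, and shows that Theorem 3.8 gives more than [20] even for polynomial data. Let

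$$f(x)=x_2,\qquad h(x)=\big(\chi(x)/4,\ x_2\chi(x)\big)^T,\qquad\chi(x)=x_1^2+x_2^2-1,$$

and $x^0=(5/4,0)$. The feasible set is the unit circle, and the KKT points are $(0,\pm1)$. Since $v\ge|\chi|/4$, the level sets of $v$ are bounded, and Theorem 4.1(b) holds with $\kappa=4$.

Run the algorithm of [20] with $B_k=I$, the Cauchy step of [20, Lemma 2.1], and its parameter $\xi_2\le1$. At a point $x=(t,0)$ with $1<t\le5/4$, the matrix $A(x)=\operatorname{diag}(t/2,\chi)$ is nonsingular. The QP step therefore equals the Cauchy step, which is $(-s,0)$ with $s=t\chi/8<1/8$.

The predicted reduction of $v$ is $ts/2$ and the actual reduction is $ts/2-s^2/4$. Hence the unit step passes the test [20, (2.9)]. The new point $(t^+,0)$ satisfies

$$0<t^+-1=(t-1)\big(1-t(t+1)/8\big)<\tfrac34(t-1).$$

With zero tolerance, these iterates converge to $(1,0)$, where $\nabla f$ is a unit vector tangent to the feasible set. With a small positive tolerance, the algorithm reports an approximate KKT point near $(1,0)$. Along this run, any $\lambda$ with $\|\nabla f+A\lambda\|\le1/2$ has $|\lambda_2|\ge1/(2\chi)$. Thus $\|\lambda\|v\ge1/8$, and (3.9) fails.

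Now run Algorithm 2.2 with $\nu_0=1/5$ and $\epsilon=0$. Its iterates satisfy $v\le1/5$. Differentiating $v^2=\chi^2(1/16+x_2^2)$ shows that the infeasible stationary points are $(0,0)$ and $(0,\pm\sqrt{7/24})$, and $v\ge1/4$ at each of them. By Theorems 3.8 and 4.1, the iterates converge with probability one to one of the KKT points $(0,\pm1)$.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions,* SIAM J. Optim., 16(2005), 531–547.

[2] R. Andreani, J.M. Martínez and B.F. Svaiter, *A new sequential optimality condition for constrained optimization and algorithmic consequences,* SIAM J. Optim., 20(2010), 3533–3554.

[3] E.G. Birgin, J.L. Gardenghi, J.M. Martínez, S.A. Santos and Ph.L. Toint, *Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models,* SIAM J. Optim., 26(2016), 951–967.

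[4] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, *Clarke subgradients of stratifiable functions,* SIAM J. Optim., 18(2007), 556–572.

[5] J. Bolte and E. Pauwels, *Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs,* Math. Oper. Res., 41(2016), 442–465.

[6] J.V. Burke, A.S. Lewis and M.L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization,* SIAM J. Optim., 15(2005), 751–779.

[7] F.H. Clarke, *Optimization and Nonsmooth Analysis,* Wiley, New York, 1983.

[8] F.E. Curtis and M.L. Overton, *A sequential quadratic programming algorithm for nonconvex, nonsmooth constrained optimization,* SIAM J. Optim., 22(2012), 474–500.

[9] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures,* Duke Math. J., 84(1996), 497–540.

[10] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function,* Math. Program., 91(2002), 239–269.

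[11] A.A. Goldstein, *Optimization of Lipschitz continuous functions,* Math. Program., 13(1977), 14–22.

[12] N.I.M. Gould and Ph.L. Toint, *Nonlinear programming without a penalty function or a filter,* Math. Program., 122(2010), 155–196.

[13] S. Gratton and Ph.L. Toint, *ADSWITCH: A simple first-order algorithm for full-rank equality-constrained optimization,* arXiv:2510.16390.

[14] B. Grimmer and Z. Jia, *Goldstein stationarity in Lipschitz constrained optimization,* Optim. Lett., 19(2025).

[15] C. Kanzow and J. Krüger, *Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization,* arXiv:2606.25567.

[16] K.C. Kiwiel, *Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization,* SIAM J. Optim., 18(2007), 379–388.

[17] K. Kurdyka, *On gradients of functions definable in o-minimal structures,* Ann. Inst. Fourier, 48(1998), 769–783.

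[18] L. Lai and M. Song, *On the diameter of subgradient sequences in o-minimal structures,* preprint, 2025.

[19] D. Li and J. Milz, *A feasible-direction-type method for nonconvex optimization with infeasible starts,* arXiv:2610.38842.

[20] X.-W. Liu and Y.-X. Yuan, *A sequential quadratic programming method without a penalty function or a filter for nonlinear equality constrained optimization,* SIAM J. Optim., 21(2011), 545–571.

[21] E.R. Panier and A.L. Tits, *On combining feasibility, descent and superlinear convergence in inequality constrained optimization,* Math. Program., 59(1993), 261–276.

[22] M. Solodov, *Global convergence of an SQP method without boundedness assumptions on any of the iterative sequences,* Math. Program., 118(2009), 1–12.
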